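# Full recurrence and unique long-run occupation times among Q-learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two Q-learners with one-period memory in the repeated prisoner's dilemma, with constant learning and exploration rates. Meylahn and Schäfer (2026) showed that profiles of best responses recur when the learning rate is very small. They conjectured that the share of time spent in each strategy profile then has a limit that does not depend on the initialisation. We determine the recurrent set exactly: for all parameter values, each of the 256 profiles is played during a positive fraction of the time. We also prove the conjectured convergence for all payoffs, discount factors and exploration rates, and for every learning rate in $(0,1)$ outside a closed set of Hausdorff dimension zero. For these rates the Q-values have a unique stationary distribution, it is approached exponentially fast, and the limiting shares depend continuously on the parameters. Whether the exceptional set is empty remains open.

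*Q-Learning, Algorithmic Collusion, Prisoner's Dilemma, Unique Ergodicity, Anti-Concentration*

## 1 Introduction

Simulations show that Q-learning algorithms can sustain high prices without communicating (Calvano et al., 2020). When exploration never stops, the algorithms keep changing their strategies, so there is no final strategy to classify as collusive or competitive. Meylahn and Schäfer (2026) therefore measure cooperation by the share of time spent in cooperative strategy profiles. For this to be a property of the algorithms rather than of a single run, the share must converge to a limit that is independent of the starting point.

Their main theorem is a first step. It states that, below a critical learning rate, the profiles consisting of best responses belong to one recurrent set. It does not identify that set or show that time shares converge, and convergence is left as a conjecture. Moreover, at the discount factors they simulate, the critical rate in their proof is below $4\times10^{-4}$, whereas their main simulations use rates of at least $0.1$.

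Our first result removes both the bound on the learning rate and the restriction to best responses. For all parameters, the recurrent set consists of all 256 profiles, and each is visited with positive frequency.

Our second and main result establishes the conjectured convergence on an open set of parameters. Once the other parameters are fixed, the learning rates that this set omits have Hausdorff dimension zero. The result goes beyond the conjecture by covering large learning rates and by giving exponential error bounds. It falls short of the literal conjecture, which concerns *every* sufficiently small learning rate, because we do not show that no rate is omitted.

The difficulty is that play is a discontinuous function of the Q-values. Two almost identical tables prescribe different actions when two Q-values are almost tied, and the resulting difference in play can separate the tables again. We show that near-ties are rare. The key observation is that an update with a *negative* learning rate has an inverse that is an averaging operation. If near-ties were likely, many polynomials in the learning rate would almost vanish. For a typical rate they would then also almost vanish at a negative rate, where the averaging structure gives a contradiction.

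## 2 Related Literature

**Long-run behaviour of Q-learners in the prisoner's dilemma.** The closest work is Meylahn and Schäfer (2026). We take from it the model, the question, and the idea of using exploration to force a finite sequence of play. Dolgopolov (2024) and Xu and Zhao (2024) study stochastic stability for learners without memory. Liu et al. (2026) treat one-period memory and also steer Q-values by repeating short cycles. Their Q-values have finite precision, so time averages converge within each closed class by the theory of finite Markov chains. That argument is not available for real-valued tables.

**Stationary distributions.** Zhang and Xie (2024) prove convergence in distribution for constant step-size Q-learning when the data come from a fixed Markov chain. Here the data depend on the tables, so the process is an iterated function system with place-dependent probabilities. The classical uniqueness theorems for such systems require a modulus of continuity for the probabilities (Barnsley et al., 1988), and continuity alone does not suffice (see Stenflo, 2012). Our probabilities are discontinuous. Once near-ties are controlled, we finish with a coupling of the kind that is standard in this literature.

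**Typical parameters and anti-concentration.** Discarding parameters that are very close to roots of exponentially many polynomials is a device familiar from Hochman (2014). Exceptional sets of dimension zero also arise for deterministic piecewise contractions (Gaivão, 2022). Replacing a parameter by an algebraically equivalent one with different dynamics goes back to Garsia (1962) and Tits (1972). Our rank argument is related to escape from subvarieties (Eskin et al., 2005). Becker and Breuillard (2025) prove uniform anti-concentration for independent products in semisimple groups. The products considered here are dependent and affine.

## 3 Model

Players $i\in\{1,-1\}$ choose actions in $\mathcal A=\{C,D\}$. The state $s_t\in\mathcal S=\mathcal A^2$ is the previous action pair. Each player reads states with her own action first, so both have the reward function
$$r(DC)=T>r(CC)=R>r(DD)=P>r(CD)=S.$$

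Player $i$ holds a table $Q_t^i\in[S,T]^{\mathcal S\times\mathcal A}$. Her greedy strategy picks the action with the larger Q-value in each state. Ties go to $D$, although any fixed rule would do. Independently of her opponent, she plays the greedy action with probability $1-\epsilon/2$ and the other action otherwise. If she plays $a$, then only the entry $(s_t,a)$ changes:
$$Q^i_{t+1}(s_t,a)=(1-\alpha)Q^i_t(s_t,a)+\alpha\Big[(1-\delta)r(s_{t+1})+\delta\max_{a'}Q^i_t(s_{t+1},a')\Big].\tag{3.1}$$

Let $\Theta$ be the set of all $\theta=(T,R,P,S,\delta,\epsilon,\alpha)$ with $T>R>P>S$ and $\delta,\epsilon,\alpha\in(0,1)$. An increasing affine change of payoffs and tables does not affect play, so we set $S=0$ and $T=1$ in the proofs.

The process $z_t=(s_t,Q^1_t,Q_t^{-1})$ is a Markov chain on a compact space $\mathcal X$. We write $\mathcal P$ for its kernel and $\mathbb P_z$ for its law when started at $z$. The distance $d$ on $\mathcal X$ is the supremum distance between the tables if the states agree, and $1$ otherwise. At every step, each action pair has probability at least $\epsilon^2/4$.

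Let $\boldsymbol\pi_t=\boldsymbol\pi(z_t)$ be the profile of greedy strategies. The occupation time of a profile along a trajectory $\tau_{T_h}$ of length $T_h$ is
$$O(\tau_{T_h},\boldsymbol\pi)=\frac1{T_h}\sum_{t=1}^{T_h}\mathbf 1\{\boldsymbol\pi_t=\boldsymbol\pi\}.$$
The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on the initial condition.

**Forced Process.** A *path* is a finite sequence of states. Prescribing the path turns (3.1) into a deterministic map on tables, and these maps forget their input.

**Lemma 3.1 (Contraction).** *Let $\kappa<1$. Attach to each step of a path a map that changes only the entry belonging to that step. Suppose that the new value of this entry is a $\kappa$-Lipschitz function of the table in the supremum norm. Compose the maps in forward or in reverse order.*

1. *The composition is non-expansive. It is $\kappa$-Lipschitz if every entry is updated.*
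2. *Suppose the path is random and moves to each state with conditional probability at least $p>0$. Then the composition over $n$ steps is $e^{-cn}$-Lipschitz outside an event of probability $Ke^{-cn}$, where $K$ and $c$ depend only on $p$ and $\kappa$.*

*Proof.* Take two tables at distance $\xi$. Their distance never increases, and after its first update an entry differs by at most $\kappa\xi$. This gives the first claim. From any state there is a closed path of length 16 that uses all 16 transitions. Each stretch of 16 steps follows such a path with conditional probability at least $p^{16}$, so a binomial tail bound gives the second claim. ∎

The lemma applies to (3.1) with $\kappa=1-\alpha(1-\delta)$.

## 4 Theoretical Analysis

We begin with the recurrent set.

**Theorem 4.1 (Full Recurrent Set).** *For every $\theta\in\Theta$ there is an integer $L$, independent of $\epsilon$, such that for every $z\in\mathcal X$ and each of the 256 profiles $\boldsymbol\pi$,*
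$$\mathbb P_z(\boldsymbol\pi_t=\boldsymbol\pi)\ge(\epsilon^2/4)^L\quad\text{for all }t\ge L,\qquad\liminf_{T_h\to\infty}O(\tau_{T_h},\boldsymbol\pi)\ge(\epsilon^2/4)^L\quad\mathbb P_z\text{-a.s.}$$

The proof is in Appendix A. Meylahn and Schäfer force play that imitates a stationary opponent, and they need a small learning rate to average out the fluctuations. We instead repeat short cycles, whose effect can be controlled for every $\alpha$. Suitable cycles set the eight greedy actions one after another.

We turn to convergence of the occupation times. Meylahn and Schäfer suggest approaching their Conjecture 4.2 through the strong Feller property. That property fails. The law of the next state jumps when two Q-values in the current state cross, so $\mathcal P$ is not even Feller. Nevertheless, the following holds.

**Theorem 4.2 (Unique Stationary Distribution).** *There is an open set $\Theta^*\subset\Theta$ such that, for all fixed $T,R,P,S,\delta$, the set*
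$$\{\alpha\in(0,1):\ \theta\notin\Theta^*\text{ for some }\epsilon\in(0,1)\}$$
*has Hausdorff dimension zero. For every $\theta\in\Theta^*$, every $z\in\mathcal X$ and every profile $\boldsymbol\pi$:*

1. *The chain has a unique invariant probability measure $\mu_\theta$, and $\rho(\theta,\boldsymbol\pi):=\mu_\theta\{z':\boldsymbol\pi(z')=\boldsymbol\pi\}$ is positive.*
2. *The law of $z_t$ is within Wasserstein distance $Ke^{-ct}$ of $\mu_\theta$, and $|\mathbb P_z(\boldsymbol\pi_t=\boldsymbol\pi)-\rho(\theta,\boldsymbol\pi)|\le Ke^{-ct}$.*
3. *For all $x>0$,*
$$\mathbb P_z\big(|O(\tau_{T_h},\boldsymbol\pi)-\rho(\theta,\boldsymbol\pi)|\ge x\big)\le Ke^{-cT_hx^2}.$$
*In particular, $O(\tau_{T_h},\boldsymbol\pi)\to\rho(\theta,\boldsymbol\pi)$ almost surely.*
4. *The function $\rho(\cdot,\boldsymbol\pi)$ is locally Hölder continuous on $\Theta^*$.*

*The same conclusions hold for the occupation times of the four states.*

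With the other parameters fixed, the omitted learning rates form a closed null subset of $(0,1)$. Hence the proportion of omitted rates among those with $n$ decimal digits tends to zero as $n$ grows. There are also explicit members of $\Theta^*$. If $\delta$ and the payoffs are rational, every $\alpha\in(0,1)$ that is a rational multiple of Euler's number qualifies, for instance $\alpha=e/27\approx0.1007$ (Appendix B.2).

Theorem 4.2 rests on an estimate for the *margin*
$$\Delta(z)=\tfrac12\min_{i,s}|Q^i(s,C)-Q^i(s,D)|.$$

**Proposition 4.3 (Rarity of Near-Ties).** *There is an open set $\Theta^*$, with the dimension property in Theorem 4.2, on which*
$$\mathbb P_z(\Delta(z_t)\le\eta)\le K(\eta^\gamma+e^{-ct})\qquad\text{for all }z\in\mathcal X,\ t\ge0,\ \eta>0.$$
*The constants $K,c>0$ and $\gamma\in(0,1]$ are locally uniform in $\theta\in\Theta^*$.*

The proof has two stages. Appendix B uses negative learning rates to show that, for typical $\alpha$, a table is unlikely to lie extremely close to any given hyperplane. This uses only the lower bound on the probability of each action pair. Appendix C uses the $\epsilon$-greedy rule itself to show that such a bound at two scales implies a power law at all smaller scales. Since only two scales are needed, the conclusion survives small changes of $\theta$.

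Appendix D deduces Theorem 4.2. Two copies of the chain that receive the same actions approach each other exponentially fast. By Proposition 4.3 their greedy profiles then differ only finitely often, which allows us to couple them.

## 5 Conclusion

Under constant exploration, two memory-one Q-learners keep returning to every strategy profile, whatever the parameters. Recurrence alone therefore does not distinguish cooperative profiles from others, and only the time shares can do so. Outside a set of learning rates of dimension zero, these shares exist, do not depend on the initialisation, and are stable under small changes of the parameters.

Two limitations remain. We know of no learning rate at which convergence fails, but our argument does not certify a prescribed rational rate such as $0.1$. Our constants are also not explicit, so they do not tell us whether a given simulation horizon is long enough.

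## 6 Declaration of generative AI use

This paper, including its proofs, was produced by the AI system Claude.

## Appendix A: Proof of Theorem 4.1

Call $z$ *accessible* if, for each $\eta>0$, some finite sequence of action pairs brings every point of $\mathcal X$ within $\eta$ of $z$. By Lemma 3.1, accessible points exist. They form a closed set that is stable under playing any action pair. Fix a desired profile $\boldsymbol\pi$. We construct an accessible point with profile $\boldsymbol\pi$ and positive margin.

For a given player, write
$$c_s=Q(s,C),\qquad d_s=Q(s,D),\qquad V_s=\max(c_s,d_s),\qquad y_s=(1-\delta)r(s)+\delta V_s.$$
A transition into $s$ moves the updated entry towards the *target* $y_s$. The set on which all $d_s\ge P$ for both players is non-empty, closed and invariant, so it contains every accessible point. To make $D$ strictly greedy at $s$, it therefore suffices to arrange $c_s<P$.

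Repeating a closed path $\Gamma$ contracts the entries that it updates and leaves the others fixed. We denote passage to the limit by $\Gamma^\infty$. This operation preserves accessibility. If $\Gamma$ updates each affected entry of a player through just one transition, her limit is the unique solution of the equations "entry = target".

**Step 1: preparation.** Start at an accessible point and move to $CC$. For each player in turn, run $(CC,DC,CC)^\infty$, read from her side. She obtains
$$d_{CC}\ge(1-\delta)T+\delta c_{DC},\qquad c_{DC}\ge(1-\delta)R+\delta d_{CC},$$
while her opponent obtains $c_{CD}=y_{CC}>P$. The two runs use different asymmetric states.

Next, move to $DD$ and run $(DD,DD,CC,CC,DD)^\infty$. In the rows $DD$ and $CC$ the solution is $c=R$ and $d=(1-\delta)P+\delta R$. Both players now have
$$c_{CC}=R,\qquad c_{CD}>P,\qquad c_{DC}\ge\frac{R+\delta T}{1+\delta}.\tag{A.1}$$

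**A reset operation.** Let $\mathsf L^i$ be $(DD,DD,CD,DD)^\infty$, read from the side of player $i$. Put $\chi(x)=(1-\delta)S+\delta\max(P,x)$. Substitution into the target equations shows that $\mathsf L^i$ leaves player $i$ with
$$V_{CD}=\max(P,c_{CD}),\qquad c_{DD}=y_{CD}=\chi(c_{CD}),\qquad d_{DD}=d_{CD}=(1-\delta)P+\delta\max(P,c_{DD}).\tag{A.2}$$

For her opponent only $d_{DD}$ and $d_{DC}$ change. Moreover, for the opponent,
$$c_{DD}\le R\ \text{ and }\ c_{DC}\ge\frac{R+\delta T}{1+\delta}\quad\Longrightarrow\quad d_{DC}<c_{DC}\ \text{ after }\mathsf L^i.\tag{A.3}$$
Indeed, let $M=(1-\delta)T+\delta c_{DC}$ and $M'=(1-\delta)P+\delta M$. Then $R\le c_{DC}\le M$, and $M'<c_{DC}$ because $c_{DC}>(P+\delta T)/(1+\delta)$. On the box $\{d_{DD}\le M,\ d_{DC}\le M'\}$ we have $y_{DD}\le M'$ and $y_{DC}=M$. The box is thus invariant, and it contains the limit.

**Step 2: the state $CD$.** For each player $i$ in turn, apply $\mathsf L^i$. Then repeat the following round: play $(DD,CD,CD,DD)$ and apply $\mathsf L^i$. By (A.2), a round replaces $c_{CD}$ by $(1-\alpha)c_{CD}+\alpha\chi(c_{CD})$. These iterates start above $P$ and converge to $\chi(P)<P$.

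If $D$ is desired at $CD$, stop once $c_{CD}<P$. If $C$ is desired, stop at the last iterate above $P$. In that case the next iterate is at most $P$, which forces $\chi(c_{CD})<P$.

The entry $c_{CD}$ is never changed again. In both cases, every later application of $\mathsf L^i$ gives player $i$
$$c_{DD}=y_{CD}=\chi(c_{CD})<P,\qquad d_{CD}=P.\tag{A.4}$$

**Step 3: the states $CC$ and $DC$.** Suppose player $i$ should defect at $s\in\{CC,DC\}$. Repeatedly apply $\mathsf L^i$ and play $(DD,s,CD,DD)$. Each round moves $c_s$ towards the fixed target $\chi(c_{CD})<P$. Stop once $c_s<P$.

Outside the row $DD$, Steps 2 and 3 change no $C$-entry of either player other than the intended one.

**Step 4: the state $DD$.** Apply $\mathsf L^1$, $\mathsf L^{-1}$ and $\mathsf L^1$, in this order, and then run $(DD,DD,CC,DD)^\infty$. Both players obtain $c_{DD}=y_{CC}>P$ and $d_{DD}=d_{CC}=y_{DD}<V_{DD}$. Since $c_{CC}\le R$, none of these entries exceeds $R$. Hence
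$$P<c_{DD}\le R,\qquad d_{CC}<R.$$
Now apply $\mathsf L^i$ for each player $i$ who should defect at $DD$, and finish with $(DD,DD)^\infty$.

**Verification.** Wherever $D$ is desired, $c_s<P\le d_s$. Suppose that $C$ is desired for player $i$ at $s$.

- If $s=DD$, then $c_{DD}>P$ and $d_{DD}=(1-\delta)P+\delta c_{DD}<c_{DD}$.
- If $s=CC$, then $d_{CC}<R=c_{CC}$.
- If $s=CD$, then $d_{CD}$ was last changed by $\mathsf L^i$, so $d_{CD}=P<c_{CD}$ by (A.4).
- If $s=DC$, then $d_{DC}$ was last changed by $\mathsf L^{-i}$, at a time when $c_{DD}\le R$. By (A.1) and (A.3), $d_{DC}<c_{DC}$.

We have found an accessible point with profile $\boldsymbol\pi$ and positive margin. Some finite sequence of action pairs therefore produces $\boldsymbol\pi$ from every starting point. After padding these sequences at the front, all 256 have the same length $L$. The Markov property gives the first bound of the theorem. The second follows from the strong law for bounded martingale differences, applied along each residue class modulo $L$. ∎

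## Appendix B: Details of the hyperplane estimate

Here we fix $\delta$ and the payoffs and consider a single table. Its entries are indexed by $\mathcal I=\mathcal S\times\mathcal A$, and the *cube* is $[0,1]^{\mathcal I}$.

A *letter* is one of the 32 triples $\sigma=(s,s',a')\in\mathcal S\times\mathcal S\times\mathcal A$. Write $s'=(a,b)$. For real $\beta$, let $f^\beta_\sigma$ be the affine map that replaces $x_{(s,a)}$ by
$$(1-\beta)x_{(s,a)}+\beta\big[(1-\delta)r(s')+\delta x_{(s',a')}\big].$$
For any word $w=\sigma_1\cdots\sigma_n$, put $f_w^\beta=f^\beta_{\sigma_n}\circ\dots\circ f^\beta_{\sigma_1}$. Let $F_w(\beta)$ be the $9\times9$ matrix of this map acting on $\hat x=(x,1)$. Its entries are polynomials in $\beta$ of degree at most $n$.

A *$p$-source* is a random sequence of letters $(s_t,s_{t+1},a'_t)$, with $s_0$ fixed, such that $s_{t+1}$ takes each value with probability at least $p$ given the earlier letters. The labels $a'_t$ are arbitrary. Conditionally on an initial segment, the remaining letters again form a $p$-source. Taking $a'_t$ to be a player's greedy action at $s_{t+1}$ under $Q_t$ gives an $(\epsilon^2/4)$-source with $Q_n=f^\alpha_w(Q_0)$, where $w$ consists of the first $n$ letters.

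We identify an affine function $h(x)=\ell\cdot x+h_0$ with the row vector $(\ell,h_0)$ and put $\|h\|=\sum_i|\ell_i|$. We call $h$ *normalised* if $\|h\|=1$. For an affine map $g$ we have $\|h\circ g\|\le\|h\|\operatorname{Lip}(g)$, with the Lipschitz constant taken in the supremum norm.

### B.1 Negative learning rates

Let $\beta\in[-2,-1]$ and $g_w=(f_w^\beta)^{-1}=g_{\sigma_1}\circ\dots\circ g_{\sigma_n}$. With $i=(s,a)$ and $j=(s',a')$, the map $g_\sigma$ replaces $x_i$ by
$$\frac{x_i+|\beta|[(1-\delta)r(s')+\delta x_j]}{1+|\beta|}\quad\text{if }j\ne i,\qquad\frac{x_i+|\beta|(1-\delta)r(s')}{1+|\beta|(1-\delta)}\quad\text{if }j=i.$$
Both expressions are convex combinations with weight at least $(1-\delta)/2$ on $r(s')$. So $g_\sigma$ maps the cube into itself, and Lemma 3.1 applies with $\kappa=(1+\delta)/2$, also to complex tables. Since $\operatorname{Lip}(f_\sigma^\beta)\le5$, we have $\|h\circ g_\sigma\|\ge\|h\|/5$.

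**Lemma B.1.** *For every $p>0$ there is $c>0$ such that the following holds for all large $n$. Let $w$ consist of the first $n$ letters of a $p$-source, and let $\phi$ be a complex affine function with $\|\phi\|\ge1$. Then, with probability at least $1-e^{-cn}$,*
$$|\phi(g_wy)|\ge e^{-n}\qquad\text{for all }y\in\mathbb C^8\text{ with }\|y\|_\infty\le e^{cn}.$$

*Proof.* **Erasing entries.** For $b\in\mathcal A$, let
$$\mathcal S_b=\{(C,b),(D,b)\},\qquad\mathcal I_b=\mathcal S_b\times\mathcal A,\qquad Y_b=[r(C,b),r(D,b)].$$
Thus $Y_C=[R,T]$ and $Y_D=[S,P]$. Fix $m$ with $\kappa^m\le(R-P)/64$. A *tour* is a closed path in $\mathcal S_b$ that runs $m$ times through all four transitions of $\mathcal S_b$.

For $\mathcal I_b\subset\mathcal J\subset\mathcal I$, define a path $\Gamma(b,\mathcal J)$ starting in $\mathcal S_b$. It begins with a tour. Then, for each $(s,a)\in\mathcal J\setminus\mathcal I_b$, it does the following $m$ times: step to $s$, step to $(a,b)$, make a tour.

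Let $u$ be any word along this path, with arbitrary labels. The map $g_u$ leaves the entries outside $\mathcal J$ unchanged. We claim that for $i\in\mathcal J$ and $x,x'$ in the cube,
$$\operatorname{dist}((g_ux)_i,Y_b)\le\kappa^m,\qquad|(g_ux)_i-(g_ux')_i|\le\kappa^m.\tag{B.1}$$

To see this, evaluate $g_u$ from the last letter to the first. Let $\xi_i\le1$ be the current value of either left-hand side. A letter whose transition ends in $\mathcal S_b$ replaces $\xi_i$, for the entry $i$ that it updates, by at most $\kappa\max(\xi_i,\max_{j\in\mathcal I_b}\xi_j)$. After each tour, therefore, $\xi\le\kappa^m$ on $\mathcal I_b$. The step from $s$ to $(a,b)$ is processed directly after a tour, so it replaces $\xi_{(s,a)}$ by at most $\kappa\max(\xi_{(s,a)},\kappa^m)$. The step into $s$ affects only an entry of $\mathcal I_b$, which the next tour repairs. This proves (B.1).

**Leaving a hyperplane.** Let $h$ be real and normalised. Choose $i_0=(s_*,a_*)$ with $|\ell_{i_0}|\ge1/8$, and choose $b$ with $s_*\notin\mathcal S_b$. From the current state, step to $(a,b)$ with $a\ne a_*$, and then follow $\Gamma(b,\mathcal I\setminus\{i_0\})$. Call the resulting word $u$. Its first letter neither changes nor reads the entry $i_0$. By (B.1), there is a real $\zeta$, determined by $u$, such that
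$$|h(g_ux)-\ell_{i_0}(x_{i_0}-\zeta)|\le\kappa^m\qquad\text{on the cube.}$$

Choose $b'$ with $\operatorname{dist}(\zeta,Y_{b'})\ge(R-P)/2$. Step into $\mathcal S_{b'}$ and follow $\Gamma(b',\mathcal I)$, obtaining a word $v$. Its first step starts in $\mathcal S_b$, so it does not change $i_0$. Hence $(g_vx)_{i_0}$ is within $\kappa^m$ of $Y_{b'}$, and on the whole cube
$$|h\circ g_{uv}|\ge\frac{R-P}{16}-2\kappa^m\ge\frac{R-P}{32}.$$
The word $uv$ has a fixed length $m'$. A $p$-source follows these instructions with probability at least $p^{m'}$.

**Iteration.** We may assume $\|\phi\|=1$. The real or the imaginary part of $\phi$, call it $h$, has norm at least $1/2$. By Lemma 3.1 there is $c_0\in(0,1]$ such that $\operatorname{Lip}(g_w)\le e^{-c_0n}$ outside an event of exponentially small probability.

Split the first $\lfloor c_0n/6\rfloor$ letters into windows of length $m'$. In each window, try the preceding construction for the normalisation of $h\circ g_{w'}$, where $w'$ consists of the earlier letters. The probability that all attempts fail is exponentially small. A lower bound on the cube persists when letters are appended. One success therefore gives
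$$|\phi(g_w0)|\ge\frac{R-P}{64}\,5^{-c_0n/6}\ge\frac{R-P}{64}\,e^{-c_0n/3}.$$
For $\|y\|_\infty\le e^{c_0n/3}$ we have $|\phi(g_wy)-\phi(g_w0)|\le e^{-2c_0n/3}$, and the lemma follows. ∎

### B.2 Changing the learning rate

A tuple $\mathbf A=(A_1,\dots,A_q)$ of complex $9\times9$ matrices is *$(M,\eta)$-solvable* if there are a normalised complex $h$ and a point $y\in\mathbb C^8$ with
$$|h_0|\le M,\qquad\|y\|_\infty\le M,\qquad|hA_l\hat y|\le\eta\quad(1\le l\le q).$$

**Lemma B.2.** *For each $q$ there are a constant $E$ and a finite set $\mathcal F_q$ of integer polynomials in the entries of $\mathbf A$ with the following property. Let $\Lambda\ge2$ and $\eta>0$, and suppose that*
$$\Lambda^{-1}|\Phi(\mathbf A)|\le|\Phi(\mathbf A^*)|\le\Lambda|\Phi(\mathbf A)|\qquad\text{for all }\Phi\in\mathcal F_q.$$
*If $\mathbf A$ is $(2,\eta)$-solvable, then $\mathbf A^*$ is $(\Lambda^E,\Lambda^E\eta)$-solvable.*

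*Proof.* We use the following classical result (Robinson, 1956; see Haskell et al., 2006, Section 2.1). The theory of algebraically closed fields with a non-trivial valuation eliminates quantifiers in the language of rings with the relation $\operatorname{val}(x)\le\operatorname{val}(y)$.

Let $\mathcal O$ denote the valuation ring. Let $\psi(\mathbf A,\eta)$ state that there are $h\in\mathcal O^9$ and $y\in\mathcal O^8$ such that some $\ell_i$ is a unit and $hA_l\hat y\in\eta\mathcal O$ for all $l$. This is equivalent to a Boolean combination of inequalities between the valuations of finitely many integer polynomials $\Psi(\mathbf A,\eta)=\sum_j\Phi_j(\mathbf A)\eta^j$. Let $\mathcal F_q$ consist of all the coefficients $\Phi_j$.

Suppose the residue field has characteristic zero. Replacing $\eta$ by $n\eta$, for a positive integer $n$, does not affect $\psi$. For all but finitely many $n$,
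$$\operatorname{val}\Psi(\mathbf A,n\eta)=\min_j\operatorname{val}(\Phi_j(\mathbf A)\eta^j),$$
because a non-zero polynomial over the residue field has finitely many roots. In such a field, then, the truth of $\psi$ depends only on $\operatorname{val}\eta$ and on $\operatorname{val}\Phi(\mathbf A)$ for $\Phi\in\mathcal F_q$.

Now suppose that no $E$ works, and let $(\mathbf A_n,\mathbf A_n^*,\eta_n,\Lambda_n)$ be a counterexample for $E=n$. In a non-principal ultrapower of $\mathbb C$, let $\mathcal O$ consist of the sequences $(x_n)$ for which there is $m$ with $|x_n|\le\Lambda_n^m$ for almost all $n$. This is a valuation ring of an algebraically closed field. It contains $\mathbb C$ and omits $(\Lambda_n^n)$. So the valuation is non-trivial and has residue characteristic zero.

For the limit objects, $\psi(\mathbf A,\eta)$ holds, and $\operatorname{val}\Phi(\mathbf A)=\operatorname{val}\Phi(\mathbf A^*)$ for every $\Phi\in\mathcal F_q$. Hence $\psi(\mathbf A^*,\eta)$ holds. Taking representatives and normalising $h$, we find a fixed $m$ such that $\mathbf A_n^*$ is $(\Lambda_n^m,\Lambda_n^m\eta_n)$-solvable for almost all $n$. For $n\ge m$ this is a contradiction. ∎

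Regard matrices as vectors with 81 coordinates, and add to $\mathcal F_q$ all $q\times q$ minors of the resulting $q\times81$ array. Let $\mathcal R_k$ be the set of polynomials
$$\beta\mapsto\Phi(F_{w_1}(\beta),\dots,F_{w_q}(\beta)),\qquad q\le81,\quad\Phi\in\mathcal F_q,\quad|w_l|\le k.$$
There are $e^{O(k)}$ of them, each of degree $O(k)$. Let $Z_k$ be the set of complex roots of the non-zero ones. Call a real number $\beta$ *Diophantine* if, for some $A$,
$$\operatorname{dist}(\beta,Z_k)\ge e^{-k^A}\qquad\text{for all large }k.$$

This notion depends only on $\delta$ and the payoffs. Every other real number lies within $e^{-k^2}$ of $Z_k$ for infinitely many $k$. Since $\sum_k|Z_k|e^{-xk^2}<\infty$ for every $x>0$, **the non-Diophantine numbers have Hausdorff dimension zero.**

Fix a Diophantine $\beta^*\in[-2,-1]$, and let $\alpha\in(0,1)$ be Diophantine. For any root $\zeta$ we have $|\beta^*-\zeta|/|\alpha-\zeta|\le1+3/|\alpha-\zeta|$, and likewise with $\alpha$ and $\beta^*$ exchanged. Factoring each polynomial gives an integer $A\ge2$ such that, for all large $k$,
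$$e^{-k^A}|\varphi(\alpha)|\le|\varphi(\beta^*)|\le e^{k^A}|\varphi(\alpha)|\qquad\text{for all }\varphi\in\mathcal R_k.\tag{B.2}$$

For the example in Section 4, suppose that $\delta$ and the payoffs are rational. After clearing denominators, the members of $\mathcal R_k$ have integer coefficients of size $e^{O(k)}$. By Cijsouw (1974), a non-zero integer polynomial of degree at most $n$ and height at most $H$ has modulus at least $\exp(-Kn^2(n+\log H))$ at Euler's number. If $\alpha$ is a rational multiple of that number, then $|\varphi(\alpha)|\ge e^{-O(k^3)}$ for non-zero $\varphi\in\mathcal R_k$. Since $|\varphi'|\le e^{O(k)}$ on the unit disc around $\alpha$, such an $\alpha$ is Diophantine.

### B.3 The estimate

**Lemma B.3.** *Let $\alpha\in(0,1)$ be Diophantine and let $p>0$. There is an integer $B$ such that, for all large $k$ and all $n\ge k^B$,*
$$\mathbb P\big(|h(f_w^\alpha x)|\le e^{-k^B}\big)\le e^{-k}.$$
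*Here $w$ consists of the first $n$ letters of a $p$-source, and the bound is uniform over sources, points $x$ of the cube and real normalised $h$.*

*Proof.* Take $A$ from (B.2) and put
$$k_q=k^{(A+2)^q},\qquad\vartheta_q=\exp(-k_q^{A+1}),\qquad B=(A+2)^{83},\qquad\eta=e^{-k^B}.$$
Then $\eta\le\vartheta_q$ for $q\le82$. Let $x_t$ be the table after $t$ letters. It lies in the cube, so we may assume $|h_0|\le2$. Write $F_u=F_u(\alpha)$ and $F^*_u=F_u(\beta^*)$.

**Choosing a rank.** For $1\le q\le82$, define the random set and random number
$$W_q=\{u:\ |u|=k_q,\ |hF_u\hat x_{n-k_q}|\le\eta\},\qquad D_q=\max_{u_1,\dots,u_q\in W_q}\|F_{u_1}\wedge\dots\wedge F_{u_q}\|_2.$$
The wedge is taken in $\bigwedge^q\mathbb R^{81}$, so its coordinates are the minors added above.

If $|h(x_n)|\le\eta$, then every $W_q$ is non-empty. Moreover, $D_1\ge1$ because each $F_u$ has a corner entry $1$, and $D_{82}=0$. Hence there is $q\le81$ with
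$$D_q\ge\vartheta_q,\qquad W_{q+1}\ne\emptyset,\qquad D_{q+1}<\vartheta_{q+1}.\tag{B.3}$$

Fix $q$, and write $j=k_q$ and $m=k_{q+1}=j^{A+2}$. Condition on the first $n-m$ letters, which determine $W_{q+1}$. Assume that the last two conditions in (B.3) hold, and choose $u_0\in W_{q+1}$. Let $v$ consist of the next $m-j$ letters.

Fix words $u_1,\dots,u_q$ of length $j$ with $\|F_{u_1}\wedge\dots\wedge F_{u_q}\|_2\ge\vartheta_q$. We bound the conditional probability of the event $G$ that they all belong to $W_q$.

**Transferring a solution.** If $G$ is possible at all, then $(F_{u_l})_{l=1}^q$ is $(2,\eta)$-solvable. By (B.2) and Lemma B.2, there are a normalised $h^*$ and a point $y$, both independent of $v$, with
$$|h_0^*|,\ \|y\|_\infty\le e^{O(j^A)},\qquad|h^*F^*_{u_l}\hat y|\le e^{O(j^A)}\eta\quad(1\le l\le q).\tag{B.4}$$

**Transferring a linear relation.** On $G$, the words $vu_1,\dots,vu_q$ belong to $W_{q+1}$. By (B.2),
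$$\|F^*_{u_0}\wedge F^*_{u_1}F_v^*\wedge\dots\wedge F^*_{u_q}F_v^*\|_2\le e^{m^A}\vartheta_{q+1}.$$
For $q=81$ this is trivial, as the left side vanishes. The matrix $(F_v^*)^{-1}$ represents $g_v$ and has entries in $[0,1]$. Multiply every factor by it on the right, and set $X=F^*_{u_0}(F^*_v)^{-1}$. This gives
$$\|X\wedge F^*_{u_1}\wedge\dots\wedge F^*_{u_q}\|_2\le e^{O(m^A)}\vartheta_{q+1}.$$
On the other hand, (B.2) gives $\|F^*_{u_1}\wedge\dots\wedge F^*_{u_q}\|_2\ge e^{-j^A}\vartheta_q\ge e^{-m}$.

So $X$ is within $e^{O(m^A)}\vartheta_{q+1}$ of the span of $F^*_{u_1},\dots,F^*_{u_q}$. By Cramer's rule, its orthogonal projection onto that span has coefficients of size $e^{O(m)}$. Together with (B.4), this shows that on $G$, for large $k$,
$$|h^*X\hat y|\le e^{O(m^A)}(\eta+\vartheta_{q+1})<e^{-m}.$$

**Conclusion.** We have $h^*X\hat y=\phi(g_vy)$, where $\phi=h^*\circ f_{u_0}^{\beta^*}$ does not depend on $v$. Since $h^*=\phi\circ g_{u_0}$ and $g_{u_0}$ is non-expansive, $\|\phi\|\ge1$. Also $\|y\|_\infty\le e^{c(m-j)}$ for large $k$. By Lemma B.1, the conditional probability of $G$ is at most $e^{-c(m-j)}$.

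There are at most $32^{81j}$ lists $u_1,\dots,u_q$. So (B.3) has probability at most $e^{-cm/2}$ for large $k$. Summing over $q$ proves the lemma. ∎

## Appendix C: Proof of Proposition 4.3

Let $\theta_0\in\Theta$ have a Diophantine learning rate $\alpha_0$. We prove the estimate uniformly on an open neighbourhood $U$ of $\theta_0$. The set $\Theta^*$ is the union of all these neighbourhoods, and it has the required dimension property by Appendix B.2.

**Two scales.** Apply Lemma B.3 at $\theta_0$ with $p=\epsilon_0^2/5$. For a large $k$, to be fixed below, put
$$k'=k^{B+1},\qquad N=(k')^{B+1},\qquad\eta_1=\tfrac13e^{-k^B},\qquad\eta_2=\tfrac13e^{-(k')^B}.$$
Choose $U$ so that, throughout $U$,
$$\epsilon^2/4\ge p,\qquad\alpha(1-\delta)\ge\tfrac12\alpha_0(1-\delta_0),\qquad1-\alpha\ge\tfrac12(1-\alpha_0).$$
Shrink $U$ so that, for all $|w|\le2N$, the maps $f_w$ at $\theta$ and at $\theta_0$ differ by at most $\eta_2$ on the cube. From now on, $f_w$ and the chain have parameter $\theta\in U$.

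For every $z$, each player $i$ and every normalised $h$, Lemma B.3 gives
$$\mathbb P_z(|h(Q^i_t)|\le\eta_1)\le e^{-k}\qquad(N\le t\le2N),\tag{C.1}$$
$$\mathbb P_z(|h(Q^i_N)|\le2\eta_2)\le e^{-k'}.\tag{C.2}$$

**Most blocks are regular.** Block $j$ runs from time $jN$ to time $(j+1)N$. Call it *regular* if $\Delta(z_t)>\eta_1$ throughout, and if the forced maps of both players along its path are $\eta_2$-Lipschitz.

The eight functions $\frac12(Q^i(s,C)-Q^i(s,D))$ are normalised. By (C.1) and Lemma 3.1, given the history up to time $(j-1)N$, block $j$ is irregular with probability at most
$$8(N+1)e^{-k}+Ke^{-cN}\le N^{-2}.$$
This holds for large $k$, because $K$ and $c$ do not depend on $k$, $N$ is a power of $k$, and $e^{-cN}\le\eta_2$.

Let $Y$ count the irregular blocks of one parity among blocks $1,\dots,J$. Then $\mathbb E e^Y\le e^{2J/N^2}$. Markov's inequality for each parity gives
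$$\mathbb P_z(\text{more than }J/N\text{ of blocks }1,\dots,J\text{ are irregular})\le2e^{-J/(4N)}.\tag{C.3}$$

**A weight for regular blocks.** Fix a player $i$. Let $\mathcal N$ be an $\eta_1$-net of $\mathcal X$ with at most $4(2/\eta_1)^{16}$ points. For a normalised $h$ and a word $w$ of length $N$, define
$$\nu_h(w)=\sum_{z'\in\mathcal N}\mathbb P_{z'}\big(\text{the first }N\text{ letters of player }i\text{ form }w,\ |h(Q_N^i)|\le2\eta_2\big).$$
By (C.2), $\sum_w\nu_h(w)\le\omega:=|\mathcal N|e^{-k'}$. Since $\log|\mathcal N|=O(k^B)$, we can fix $k$ so large that also $64\sqrt\omega\le e^{-1}$.

For every $z\in\mathcal X$,
$$\mathbb P_z\big(\text{block }0\text{ is regular and has word }w,\ |h(Q_N^i)|\le\eta_2\big)\le\nu_h(w).\tag{C.4}$$
Indeed, the event on the left is either empty or is the event of following the path of $w$. In the second case, choose $z'\in\mathcal N$ within $\eta_1$ of $z$ and force the same path from $z'$. The tables stay within $\eta_1$ of each other, so the margin condition makes the greedy profiles agree throughout. The path therefore has the same probability and the same letters from both points. The final tables differ by at most $\eta_2$, which proves (C.4).

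**All scales.** Put $\lambda=(1-\alpha_0)/4$. The inverse of each $f_\sigma$ is $2/(1-\alpha)$-Lipschitz, so $\|h\circ f_\sigma\|\ge\lambda\|h\|$.

Fix a normalised $h$, and let $w_j$ be player $i$'s word in block $j$. Let $h_j$ be the normalisation of $h\circ f_{w_{j+1}\cdots w_J}$. If $|h(Q^i_{(J+1)N})|\le\eta_2\lambda^{JN}$, then
$$|h_j(Q^i_{(j+1)N})|\le\eta_2\qquad\text{for all }1\le j\le J.$$

Prescribe the words $w_1,\dots,w_J$ and the set $\mathcal B$ of irregular blocks. By the Markov property and (C.4), the corresponding part of this event has probability at most $\prod_{j\notin\mathcal B}\nu_{h_j}(w_j)$.

The function $h_j$ depends only on the later words. We may therefore sum over $w_1$ first, then over $w_2$, and so on. Each regular block contributes at most $\omega$, and each irregular block at most $32^N$. Summing also over the sets with $|\mathcal B|\le J/N$ gives at most
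$$2^J\,32^J\,\omega^{J/2}\le e^{-J}.$$

With (C.3) and the Markov property, we obtain
$$\mathbb P_z\big(|h(Q_t^i)|\le\eta_2\lambda^{JN}\big)\le3e^{-J/(4N)}\qquad\text{for all }t\ge(J+1)N.$$
Given $t$ and $\eta$, take the largest $J\ge1$ with $(J+1)N\le t$ and $\eta\le\eta_2\lambda^{JN}$. This yields $\mathbb P_z(|h(Q^i_t)|\le\eta)\le K(\eta^\gamma+e^{-ct})$. If there is no such $J$, the same bound holds after enlarging $K$. A union bound over the eight functions defining $\Delta$ finishes the proof. ∎

## Appendix D: Proof of Theorem 4.2

Take $\Theta^*$ from Proposition 4.3, let $\theta\in\Theta^*$, and put $p=\epsilon^2/4$. All constants below are locally uniform in $\theta$.

**Shadows.** Run the chain $z_t$ from $z$. Its *shadow* $\tilde z_t$ starts at any point $z'$ and is updated with the same action pairs. The states agree from time 1 on. By Lemma 3.1, $d(z_t,\tilde z_t)\le Ke^{-ct}$ outside an event of probability $Ke^{-ct}$.

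The two profiles can differ only if $\Delta(z_t)\le d(z_t,\tilde z_t)$. Let $H$ be the last time at which the states or profiles differ, with $H=0$ if they never do. Summing the bound of Proposition 4.3 over $t\ge n$ gives
$$\mathbb P(H\ge n)\le Ke^{-cn}.\tag{D.1}$$

**Coupling.** Now couple two genuine copies $z_t$ and $z'_t$ maximally at each step. Suppose the first draws an action pair of probability $q$, to which the second assigns probability $q'$. The second copies it with probability $\min(1,q'/q)\ge p$. Otherwise it draws from the residual distribution, and we say that a *failure* occurs.

Until the first failure, the second copy is the shadow of the first. A failure is impossible while states and profiles agree. By (D.1), the time $\sigma$ of the first failure satisfies
$$\mathbb P(\sigma=\infty)\ge\mathbb E\,p^{H+1}\ge c,\qquad\mathbb P(n\le\sigma<\infty)\le Ke^{-cn}.$$
For small $a>0$, the quantity $\mathbb E[e^{a(\sigma+1)};\sigma<\infty]$ is therefore bounded by a constant less than $1$, uniformly in $z$ and $z'$. Restarting after each failure shows that the time of the last failure has a uniform exponential tail.

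If no failure occurs from time $\lfloor n/2\rfloor$ on, the second copy coincides with the shadow started at that time. Hence
$$\mathbb E\,d(z_n,z'_n)+\mathbb P\big((s_n,\boldsymbol\pi_n)\ne(s'_n,\boldsymbol\pi'_n)\big)\le Ke^{-cn}.\tag{D.2}$$

**Parts 1 and 2.** The law of $z_{n+m}$ is a mixture of time-$n$ laws. By (D.2), the laws of $z_n$ thus form a Cauchy sequence in Wasserstein distance. They converge exponentially fast to a limit $\mu_\theta$ that does not depend on $z$.

Proposition 4.3 and the portmanteau theorem give
$$\mu_\theta(\Delta<\eta)\le K\eta^\gamma,\tag{D.3}$$
so $\mu_\theta(\Delta=0)=0$. For continuous $\varphi$, the function $\mathcal P\varphi$ is bounded and is continuous on $\{\Delta>0\}$. Consequently,
$$\int\mathcal P\varphi\,d\mu_\theta=\lim_n\mathbb E_z\varphi(z_{n+1})=\int\varphi\,d\mu_\theta.$$
So $\mu_\theta$ is invariant. It is unique because every initial law converges to it.

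The indicator $\mathbf 1_{\boldsymbol\pi}$ of a profile is also continuous on $\{\Delta>0\}$. Hence $\mathbb P_z(\boldsymbol\pi_n=\boldsymbol\pi)\to\rho(\theta,\boldsymbol\pi)$, at the exponential rate given by (D.2). Positivity follows from Theorem 4.1.

**Part 3.** Write $\rho=\rho(\theta,\boldsymbol\pi)$. By Part 2, the function $u=\sum_{n\ge0}\mathcal P^n(\mathbf 1_{\boldsymbol\pi}-\rho)$ is bounded, and $u-\mathcal Pu=\mathbf 1_{\boldsymbol\pi}-\rho$. Therefore
$$T_h\big(O(\tau_{T_h},\boldsymbol\pi)-\rho\big)=\sum_{t=1}^{T_h}\big(u(z_{t+1})-\mathcal Pu(z_t)\big)+u(z_1)-u(z_{T_h+1}).$$
The sum is a martingale with bounded increments. The Azuma–Hoeffding inequality gives the stated bound, and the Borel–Cantelli lemma gives almost sure convergence.

**Part 4.** Let $\theta'$ be at a small distance $\xi$ from $\theta$. Start chains with these two parameters at the same point, drawn from $\mu_\theta$, and couple their actions maximally. The first chain is stationary.

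While the actions agree, the tables at time $t$ differ by at most $Kt\xi$. While the profiles also agree, the next actions differ with probability at most $K\xi$. By (D.3) and Part 2,
$$|\rho(\theta,\boldsymbol\pi)-\rho(\theta',\boldsymbol\pi)|\le Kn(n\xi)^\gamma+Kn\xi+Ke^{-cn}\qquad\text{for all }n\ge1.$$
Taking $n=\lceil\log(1/\xi)\rceil$ gives local Hölder continuity.

The same arguments apply to the indicator of a state. Its stationary probability is at least $p$. ∎
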